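\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tabularx}

\newcommand{\jset}{\mathcal{J}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\lp}{\mathit{LP}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\lane}{\mathsf{lane}}
\newcommand{\sw}{\mathsf{switch}}
\newcommand{\thr}{\mathsf{thread}}

\title{Matching $n^{2/3\pm\varepsilon}$ approximation and NP-hardness bounds for non-preemptive flow time with a single orthogonal resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Flow time with a single orthogonal resource}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Jobs in a computing cluster compete for processors and for orthogonal resources such as burst buffers. With one such resource, the makespan can still be approximated within a small constant. We show that flow time, the time a job spends in the system, behaves very differently. We consider $n$ non-preemptable jobs with arrival times, one renewable resource, and identical machines whose number is part of the input. For every $\varepsilon>0$, we prove that it is NP-hard to approximate either the total or the maximum flow time within $n^{2/3-\varepsilon}$. We match the exponent with two polynomial-time algorithms: an offline $O((n\log n)^{2/3})$-approximation for the total flow time, and an online $O(n^{2/3}\log^{1/3}n)$-competitive algorithm for the maximum flow time, which learns processing times on arrival. All three results also hold for rigid parallel jobs on non-contiguous processors. Without the resource, ratios $O(\sqrt n)$ and $3$, respectively, are known to be achievable.
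\end{abstract}

\section{Introduction}

A free processor is often not enough to start a job. The job may also need a share of a burst buffer, of memory, or of a power budget, which it holds until it completes. Such a resource is called \emph{orthogonal} when it is allocated independently of the processors. Motivated by burst buffers in High-Performance Computing (HPC), Naruszko, Przybylski and Rz\k{a}dca~\cite{NPR} gave a fast constant-factor algorithm for minimizing the makespan with one orthogonal resource.

The practical concern behind that work is that jobs get delayed while waiting for the resource. In a cluster that receives jobs over time, the makespan says little about these delays. They are measured by the \emph{flow time} of a job, from its arrival to its completion. Without the resource, the total flow time can be approximated within $O(\sqrt n)$, and the maximum flow time within $3$. With the resource, we are not aware of any guarantee below the trivial ratio $n$. The inherited lower bounds are $n^{1/2-\varepsilon}$ for the total and $\frac32$ for the maximum flow time.

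This paper shows that, unless $\mathrm P=\mathrm{NP}$, the right exponent is $\frac23$ for both objectives, when jobs are non-preemptable and the number of machines is part of the input. Our main result is that it is NP-hard to distinguish two kinds of instances. In the first, some schedule completes \emph{every} job within $\pmax$ of its arrival, where $\pmax$ is the largest processing time. In the second, the \emph{average} flow time of every schedule exceeds $n^{2/3-\varepsilon}\pmax$. We complement this with polynomial-time algorithms of ratio $O((n\log n)^{2/3})$ for the total and $O(n^{2/3}\log^{1/3}n)$ for the maximum flow time. The same bounds hold for rigid parallel jobs, the standard model of an HPC queue.

Sec.~\ref{sec:pd} states the problem and reviews earlier results. The algorithms are given in Sec.~\ref{sec:aa} and the lower bound in Sec.~\ref{sec:hard}. These two sections can be read independently. Sec.~\ref{sec:co} concludes.

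\section{Problem definition and related work}
\label{sec:pd}

An instance consists of $m$ identical machines, a resource of integer capacity $R$, and jobs $\jset=\{1,\dots,n\}$. Job $i$ has an arrival time $a_i\ge0$, a processing time $p_i>0$ (also called its length), and an integer requirement $0\le R_i\le R$. A schedule chooses start times $S_i\ge a_i$ and executes job $i$ in $[S_i,C_i)$, where $C_i=S_i+p_i$. At any moment, at most $m$ jobs may be executed, and their requirements may sum to at most $R$. The flow time of job $i$ is $F_i=C_i-a_i$. We minimize either $\sum_iF_i$ or $\max_iF_i$, and $\opt$ denotes the optimum of the objective at hand. If the machine constraint is redundant, this is the problem of scheduling rigid parallel jobs on $R$ processors, with no contiguity requirement. Further notation is collected in Tab.~\ref{tab:notation}.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
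\begin{tabularx}{\textwidth}{lX}
\toprule
Symbol & Meaning\\
\midrule
$r_i$ & Relative requirement $R_i/R$; the \emph{area} of job $i$ is $r_ip_i$\\
$R(t)$ & Sum of $r_i$ over the jobs executed at moment $t$\\
$p(J)$ & Total processing time of $J\subseteq\jset$\\
$C^*(J)$ & Optimal makespan of $J$ when arrival times are ignored\\
\bottomrule
\end{tabularx}
\end{table}

For the makespan without arrival times, list scheduling has ratio $3-\frac3m$~\cite{GG}, and the log-linear algorithm of~\cite{NPR} has ratio $2\frac56$. Niemeier and Wiese~\cite{NW} obtained $2+\varepsilon$, and Jansen and Rau~\cite{JR} obtained $\frac32+\varepsilon$. Any ratio below $\frac32$ is NP-hard. For rigid parallel jobs, a schedule of length $\frac43C^*(\jset)+\pmax$ can be found in log-linear time~\cite{EJOP}. We use the asymptotic scheme of Jansen, Maack and Rau.

\begin{theorem}[\cite{JMR}]
\label{thm:jmr}
Given a set $J$ of jobs without arrival times and $\varepsilon\in(0,\frac12]$, a schedule of length at most $(1+\varepsilon)C^*(J)+O(\pmax\log(1/\varepsilon)/\varepsilon)$ can be computed in time polynomial in the input size and $1/\varepsilon$.
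\end{theorem}

Flow time has been studied mostly without the resource. On one machine, Kellerer, Tautenhahn and Woeginger~\cite{KTW} gave an $O(\sqrt n)$-approximation for the total flow time and proved that ratio $n^{1/2-\varepsilon}$ is NP-hard. On $m$ machines, Leonardi and Raz~\cite{LR} obtained $O(\sqrt{n/m}\log(n/m))$, and Geng et al.~\cite{GSYZ} removed the logarithm. For the maximum flow time, serving jobs in order of arrival has ratio $3-\frac2m$~\cite{BCM}. Jobs with resource requirements were studied by Fox and Korupolu~\cite{FK}, who allow preemption and resource augmentation. We allow neither.

Our lower bound starts from \textsc{Label Cover}. An instance is a bipartite multigraph with sides $U$ and $V$, an alphabet $\Sigma$, and a relation $Q_e\subseteq\Sigma^2$ for each edge $e$. A labeling $f\colon U\cup V\to\Sigma$ satisfies the edge $e=uv$, where $u\in U$ and $v\in V$, if $(f(u),f(v))\in Q_e$.

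\begin{theorem}[\cite{ALMSS,Feige,Raz}]
\label{thm:lc}
For every $\sigma>0$ there are a constant $h_0$ and an alphabet $\Sigma$, $|\Sigma|\ge2$, such that it is NP-hard to distinguish $h_0$-regular instances in which some labeling satisfies all edges (\emph{yes-instances}) from those in which every labeling satisfies at most a $\sigma$ fraction of the edges (\emph{no-instances}).
\end{theorem}

The usual statement has constant degrees $d_U$ and $d_V$ on the two sides. To make the graph regular, replace each vertex of $U$ by $d_U$ copies, each vertex of $V$ by $d_V$ copies, and each edge by all edges between the copies of its ends. This preserves the best satisfiable fraction, as is seen by picking a random copy of every vertex. By taking disjoint copies of the instance, we may also assume that $|U|=|V|\ge16$.

\section{Approximation algorithms}
\label{sec:aa}

In this section we assume, without loss of generality, that $n\ge2$ and $m\le n$. We first treat the total flow time. The algorithm relies on the fact that a set of jobs can be packed almost optimally once a few of its jobs are left out. We prove this in two lemmas.

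Let $I$ be a set of items with sizes in $[0,1]$. A \emph{pattern} is a multiset of at most $m$ sizes with sum at most $1$, and a bin may hold any pattern. Let $\lp(I)$ be the least total amount of patterns, taken fractionally, that covers every size as many times as it occurs in $I$. This value does not grow when items are removed or made smaller. The first lemma is the geometric grouping argument of Karmarkar and Karp~\cite{KK}. We repeat it to check that it tolerates the limit of $m$ items per bin.

\begin{lemma}
\label{lem:kk}
A set $I$ of at most $n$ items can be packed into $\lp(I)+O(\log^2n)$ bins in polynomial time.
\end{lemma}

\begin{proof}
We first note that a fractional cover of cost $\lp(I)+O(1)$ can be computed. Take $n^2$ copies of each item as unit jobs. Rounding up a scaled basic optimal cover shows that their optimal makespan is at most $n^2\lp(I)+n$. Since $\lp(I)\le n$, Thm.~\ref{thm:jmr} with $\varepsilon=1/n$ gives a schedule of length $n^2(\lp(I)+O(1))$. The jobs executed at an integer moment form a pattern, and we take each such pattern with amount $1/n^2$. Gaussian elimination then reduces the number of patterns to the number of distinct sizes without raising the cost.

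Give an item of size $r$ the weight $\max\{r,1/m\}$. Items of total weight at most $1$ fit in one bin, and every pattern has weight at most $2$. In particular, Next Fit packs items of total weight $w$ into at most $2w+1$ bins.

While the current set $I$ has weight $w\ge8$, perform the following round. Scan the items by non-increasing size and close a group whenever its weight reaches $4$. The closed groups $G_1,G_2,\dots$ have weights below $5$ and cardinalities $n_1\le n_2\le\dots\le4m$. Set aside $G_1$, the last unclosed group, and the $n_j-n_{j-1}$ smallest items of each $G_j$, $j\ge2$. These items have weight at most $9+5\sum_{j\ge2}(n_j-n_{j-1})/n_j=O(\log n)$, and we pack them by Next Fit. Round the other items of $G_j$ up to the largest size in $G_j$. They can be matched to the items of $G_{j-1}$, which are at least as large. Hence the rounded set $I'$ satisfies $\lp(I')\le\lp(I)$, and it has at most $w/4$ distinct sizes.

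Compute a cover of $I'$ as above. For a pattern of amount $y$, fill $\lfloor y\rfloor$ bins. The unpacked items, with their rounded sizes, go to the next round. They are covered by the fractional parts of at most $w/4$ patterns, so their weight is at most $w/2$. Thus there are $O(\log n)$ rounds. In each, the number of used bins plus the $\lp$ value of the current set grows by $O(\log n)$. The final set needs $O(1)$ bins. \qed
\end{proof}

\begin{lemma}
\label{lem:pack}
Let $J\subseteq\jset$ and $\lambda\ge\max_{i\in J}p_i$, and ignore arrival times. In polynomial time, one can find $X\subseteq J$ with $|X|\le p(J)/\lambda$ and a schedule of $J\setminus X$ of length at most $\min\{p(J\setminus X),\,C^*(J)+O(\lambda\log^2n)\}$.
\end{lemma}

\begin{proof}
As in the grouping of Kenyon and R\'emila~\cite{KR}, lay the jobs end to end by non-increasing $r_i$. Cut the resulting segment at multiples of $\lambda$ into at most $n$ pieces, and let $X$ consist of the jobs that have a cut in their interior. Turn each piece into an item whose size is the largest $r_i$ occurring in the piece.

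The resulting set $I$ satisfies $\lp(I)\le C^*(J)/\lambda+1$. To see this, take an optimal schedule of $J$. Replace the work that belongs to piece $s$ by item $s+1$, which is no larger, and discard the work of the last piece. We get a pattern at every moment, and each item but the first is present for total time $\lambda$, counted with multiplicity. It remains to divide by $\lambda$ and add one bin for the first item.

Pack $I$ by Lem.~\ref{lem:kk} and turn every bin into a time slot of length $\lambda$. Each item in the bin gets one machine, which executes the uncut jobs of its piece. Finally, delete all periods in which no job is executed. \qed
\end{proof}

\subsection{The idea}

We have $p(\jset)\le\opt\le n\,p(\jset)$, where the upper bound comes from executing jobs one at a time in order of arrival. By trying $O(\log n)$ values, we may thus assume that we know $\Phi$ with $\opt\le\Phi\le2\opt$. Let
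\[
\mu=\lceil(n\log n)^{2/3}\rceil,\qquad \nu=\lceil n/\mu\rceil,\qquad \lambda=\Phi/\mu,\qquad \Delta=\Phi/\nu .
\]
We can afford to delay every job by $O(\Delta)$, and $\mu$ jobs by $O(\Phi)$. So we collect jobs in batches and pack each batch tightly, at the price of deferring at most $\mu$ jobs overall. As in~\cite{GSYZ,KTW,LR}, the few very long jobs are inserted separately. The algorithm tries all $\theta\in\{a_1,\dots,a_n\}$ and $\xi\in\{0,\dots,\nu-1\}$ and returns the best schedule found.

\begin{enumerate}[label={\textbf{Step \arabic*.}},leftmargin=1.5cm]
\item Defer the jobs with $p_i>\lambda$. For $s\in\mathbb Z$, let batch $J_s$ contain the other jobs that arrive in $[\theta+s\Delta,\theta+(s+1)\Delta)$. The batch is \emph{ready} at the right end of this interval. It is \emph{heavy} if $p(J_s)>\Delta$, and \emph{light} otherwise.
\item Arrange each heavy batch by Lem.~\ref{lem:pack} and defer the set $X$. The jobs of a light batch will be executed one at a time.
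\item Consider the deferred jobs with $p_i\le\Delta/2$ one by one. Add job $i$ to the first light batch, possibly empty, that is ready after $a_i$ and currently has total processing time at most $\Delta/2$.
\item Call the remaining deferred jobs \emph{huge}. A huge job $i$ is ready at the first moment of $(\xi+\nu\mathbb Z)\Phi$ not before $a_i$. Execute the non-empty batches and the huge jobs one at a time, in order of ready times, each as soon as it is ready and its predecessor has ended.
\end{enumerate}

The schedule is feasible. Since empty batches need not be stored, it is computed in polynomial time.

\subsection{The analysis of the algorithm}

Let $E$ be the sum, over all batches, of the amount by which the length of the batch's schedule exceeds $\Delta$. Light batches do not contribute to $E$, even after Step~3.

\begin{proposition}
\label{prop:excess}
For one of the values of $\theta$ that are tried, $E=O(\nu\lambda\log^2n)$.
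\end{proposition}

\begin{proof}
Fix an optimal schedule with flow times $F_i^*$, and draw $\theta$ uniformly from $[0,\Delta)$. For a batch $J_s$ formed in Step~1, let $K_s\subseteq J_s$ contain the jobs that the optimal schedule completes after $J_s$ is ready. Then $C^*(J_s)\le\Delta+p(K_s)$. Job $i$ lies in some $K_s$ with probability at most $F_i^*/\Delta$, and only if $p_i\le\lambda$. So for some $\theta$ we have $\sum_sp(K_s)\le\lambda\Phi/\Delta=\nu\lambda$. Increasing $\theta$ until the left end of some interval is an arrival time does not change the batches. Hence the algorithm tries these batches. At most $\nu$ of them are heavy, and the claim follows from Lem.~\ref{lem:pack}. \qed
\end{proof}

\begin{proposition}
\label{prop:total}
For every $\theta$ there is a $\xi$ for which the total flow time is at most $n(2\Delta+E)+O(\mu+\nu^2)\Phi$.
\end{proposition}

\begin{proof}
Say that a job is ready when its final batch is, and consider first the time from arrival to readiness. For a job that is not deferred, it is at most $\Delta$. At most $p(\jset)/\lambda\le\mu$ jobs are deferred. In Step~3, a job skips at most $\nu$ heavy and $2\nu$ light batches, so it is ready within $(3\nu+1)\Delta\le4\Phi$. There are at most $2\nu$ huge jobs, and each is ready within $\nu\Phi$.

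Now consider the time from readiness to completion. A busy period of Step~4 has length at most $p(\jset)\le\Phi$ and contains the ready times of everything executed in it. So this time is always at most $\Phi$. Call a batch \emph{disturbed} if a huge job precedes it in its busy period. Its ready time then lies in $(\xi+\nu\mathbb Z)\Phi+[0,\Phi)$. These sets are disjoint for different $\xi$, so for some $\xi$ the disturbed batches contain at most $n/\nu\le\mu$ jobs. Ready times of batches are at least $\Delta$ apart. Therefore an undisturbed batch ends within $\Delta+E$ of its ready time. Summing all these bounds proves the claim. \qed
\end{proof}

Since $n\Delta\le\mu\Phi$, $\nu^2=O(\mu)$, and $n\nu\lambda\log^2n=O((n\log n/\mu)^2)\Phi=O(\mu)\Phi$, we obtain the following.

\begin{theorem}
\label{thm:sum}
Steps 1--4 give a polynomial-time $O((n\log n)^{2/3})$-approximation algorithm for the total flow time.
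\end{theorem}

\subsection{Maximum flow time}

For the maximum flow time we use the batching rule of Shmoys, Wein and Williamson~\cite{SWW}. Whenever no batch is running and some jobs are waiting, all waiting jobs form a new batch $J$. We compute the sequential schedule of $J$ and the schedules of Thm.~\ref{thm:jmr} for $\varepsilon=\frac12,\frac13,\dots,\frac1{|J|}$, and execute the shortest. The algorithm needs $p_i$ and $R_i$ only when job $i$ arrives, and it does not need to know $n$.

\begin{theorem}
\label{thm:max}
This online algorithm runs in polynomial time, and its maximum flow time is $O(n^{2/3}\log^{1/3}n)\cdot\opt$.
\end{theorem}

\begin{proof}
Scale time so that $\opt=1$, and hence $\pmax\le1$. If $C^*(J)\le x$ and $x\ge1$, then batch $J$ takes time at most $x+O(\sqrt{x\log n})$. For $x\ge|J|$ the sequential schedule shows this. Otherwise, take $1/\varepsilon=\max\{2,\lceil\sqrt{x/\log n}\rceil\}$.

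Let $x_1,x_2,\dots$ be the lengths of the batches in one busy period, and let $x_0=0$. The jobs of batch $s$ arrive within an interval of length $x_{s-1}$, so the optimal schedule executes them within an interval of length $x_{s-1}+1$. It follows that $\sqrt{x_s}\le\sqrt{x_{s-1}}+\delta$ for some $\delta=O(\sqrt{\log n})$. If $x$ is the largest $x_s$, then at least $\sqrt x/(2\delta)$ batches have length at least $x/4$. As $\sum_sx_s\le n$, we get $x^{3/2}\le8\delta n$. Every job of the busy period has flow time at most $2x$. \qed
\end{proof}

\section{Hardness of approximation}
\label{sec:hard}

We now show that the exponent $\frac23$ cannot be lowered. We need two encoding lemmas. The first provides small integers without short linear relations.

\begin{lemma}
\label{lem:tau}
Fix a positive integer $H$. Given $Z\ge2$, one can compute in time $Z^{O(1)}$ positive integers $\tau_1,\dots,\tau_Z\le Z^{O(1)}$ with the following property. If integers $\eta_z$ satisfy $\sum_z|\eta_z|\le H$ and $\sum_z\eta_z\tau_z=0$, then all $\eta_z$ are zero.
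\end{lemma}

\begin{proof}
Let $B=HZ^H+1$ and $\tau_z=\sum_{j=0}^{H-1}z^jB^j$. Each of the sums $\sum_z\eta_zz^j$, $0\le j<H$, is smaller than $B$ in absolute value. The first non-zero one would be divisible by $B$, so all of them vanish. At most $H$ of the $\eta_z$ are non-zero, and Vandermonde matrices are invertible. \qed
\end{proof}

The second lemma is the familiar digit encoding (cf.~\cite{GJ}). It lets one nearly full resource simulate several \emph{virtual} ones.

\begin{lemma}
\label{lem:digits}
Let virtual resources $1,\dots,H$ have positive integer capacities $b_s$, with $b_H=m$. Let each job $i$ have integer demands $0\le\chi_s(i)\le b_s$, with $\chi_H(i)\ge1$. Define
\[
M_1=1,\quad M_{s+1}=4mb_sM_s,\quad R_i=\sum_{s=1}^H\chi_s(i)M_s,\quad R=\sum_{s=1}^Hb_sM_s .
\]
Then $R<M_{H+1}$, and every set $J$ with $\sum_{i\in J}R_i\le R$ has at most $m$ jobs. If, moreover, $\sum_{i\in J}\chi_s(i)\ne b_s$ for some $s$, then $R-\sum_{i\in J}R_i\ge M_s/2$.
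\end{lemma}

\begin{proof}
For every $s$ we have $\sum_{j<s}mb_jM_j=\frac14\sum_{j<s}M_{j+1}\le M_s/3$. Thus $R<(m+1)M_H\le M_{H+1}$, and $|J|\le m$. The total demand of $J$ for virtual resource $j$ therefore differs from $b_j$ by at most $mb_j$. If $s$ is the largest index with a non-zero difference, then $|R-\sum_{i\in J}R_i|\ge M_s-M_s/3$. \qed
\end{proof}

\subsection{The idea}

The instance consists of $D^2$ consecutive \emph{blocks}, each of roughly $D$ jobs and duration roughly $D$. Here ``roughly'' hides a small power of $D$. Jobs arrive at exactly the rate that keeps the resource full, so unused capacity turns into a lasting backlog. We combine four devices.

\begin{description}
\item[Codes.] A block has $d+1$ parallel \emph{lanes} of jobs called \emph{carriers}. Their requirements contain one of $D$ codes, and a code recurs only every $D$ blocks. By the convexity argument of Behrend~\cite{Behrend}, the resource is full only if all lanes show the same code.
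\item[Drift.] The code can be changed cheaply only when two lanes change jobs at nearly the same time. Carriers of different lanes have slightly different lengths, so the lanes drift apart.
\item[Gates and keys.] Special jobs, the \emph{gates}, cancel the drift. A gate leaves a hole that has to be filled with \emph{keys}. Filling the hole of a short sequence of gates requires a good labeling of a \textsc{Label Cover} instance. This step is a bounded-precision variant of Dehn's argument on tilings by rectangles of independent lengths~\cite{Dehn}.
\item[Pads.] The reduction does not know the labeling, so it supplies keys for all labels. Unit jobs called \emph{pads} allow the unused keys to be executed without waste.
\end{description}

Given a satisfying labeling, all blocks are served on time. For a no-instance, a schedule has two options. It can waste roughly one unit of area per block, which builds a backlog of roughly $D^2$ jobs. Or it can stay with one code for longer than a block can supply, which needs jobs that have waited for roughly $D^2$ time. In both cases the average flow time is roughly $D^2$, and $n$ is roughly $D^3$.

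\subsection{The construction}

Fix an integer $d\ge6$ and let
\[
\Lambda=6d^2,\qquad k_0=16\Lambda d^2,\qquad \sigma=10^{-5}k_0^{-2}.
\]
Take an instance from Thm.~\ref{thm:lc} with $|U|=|V|=N\ge16$. Constants hidden in $O(\cdot)$ may now depend on $d$. By K\H{o}nig's theorem, the edges split into $h_0$ perfect matchings. Add two more perfect matchings whose union is a Hamiltonian cycle, with $Q_e=\Sigma^2$ on the new edges. We call these $h=h_0+2$ matchings \emph{colors}.

\paragraph{Key types.}
Apply Lem.~\ref{lem:tau} with $H=12k_0$ to get a number $\tau_{w,\alpha}$ for every vertex $w$ and label $\alpha$. Let $A=12k_0\max\tau_{w,\alpha}+1$ and $G=3A$. There are two kinds of key types.
\begin{itemize}
\item The \emph{vertex type} $(w,\alpha)$ has length $A+\tau_{w,\alpha}$ and uses all colors.
\item For $e=uv$ and $(\alpha,\beta)\in Q_e$, the \emph{edge type} $(e,\alpha,\beta)$ has length $A-\tau_{u,\alpha}-\tau_{v,\beta}$ and uses only the color of $e$.
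\end{itemize}
All these lengths are integers and at least $A/2$. Let $Y$ be the total length of all types, and $Y_\gamma$ that of the types using color $\gamma$. Counting vertex types alone gives $Y\ge Y_\gamma\ge4NA>NG$.

\paragraph{Time scales.}
Let $q=N^c$, where the integer constant $c$ is chosen below, and let
\[
P=8\Lambda dY,\qquad D=q^d,\qquad L=PD,\qquad P_\ell=P-\ell G/D\quad(0\le\ell\le d).
\]
Note that $P/2\le P_\ell\le P$ and $\ell G+DP_\ell=L$. A \emph{code} is one of the $D$ vectors $g\in\{0,\dots,q-1\}^d$, and $\|g\|$ is its Euclidean norm.

\paragraph{Virtual resources.}
In the order used by Lem.~\ref{lem:digits}, we have:
\begin{enumerate}
\item $d$ \emph{coordinate} resources of capacity $dq$, and a \emph{norm} resource of capacity $d^2q^2$;
\item a \emph{checksum} resource of capacity $dq$;
\item the \emph{structural} resources: $\lane(\ell)$ of capacity $1$ for $0\le\ell\le d$, and, for $1\le\ell\le d$ and every color $\gamma$, $\sw(\ell,\gamma)$ of capacity $1$ and $\thr(\ell,\gamma)$ of capacity $N$;
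\item a \emph{counter} of capacity $m=d+1+dh(N+1)$, the sum of the structural capacities.
\end{enumerate}
The demand of a job for the counter is the sum of its structural demands. The instance has $m$ machines, and Lem.~\ref{lem:digits} defines $R$ and all $R_i$. By that lemma, the machine constraint is redundant.

\paragraph{Blocks.}
A block with code $g$ has the following jobs in each lane $\ell$, except that lane $0$ has only carriers. Arrival times are measured from the start of the block, and demands that are not mentioned are zero.
\begin{itemize}
\item There are $D$ \emph{carriers} of length $P_\ell$, arriving at $\ell G+jP_\ell$ for $0\le j<D$. Each demands $\lane(\ell)$ and, if $\ell\ge1$, also $N-1$ units of $\thr(\ell,\gamma)$ for every $\gamma$.
\item There are $\ell$ \emph{gates} of length $G$, arriving at $0$. Each demands $\lane(\ell)$, and $\sw(\ell,\gamma)$ for every $\gamma$.
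\item There are $\ell$ \emph{keys} of each type, arriving at $0$. A key has the length of its type and demands one unit of $\thr(\ell,\gamma)$ for every color $\gamma$ that its type uses.
\item For every color $\gamma$ there are $L-\ell G$ \emph{pads} of length $1$, each demanding $\sw(\ell,\gamma)$. Exactly $\ell(Y_\gamma-NG)$ of them are \emph{empty}. The others are \emph{full} and also demand one unit of $\thr(\ell,\gamma)$. At time $0$, there arrive $\ell Y$ of these pads, including all the empty ones. The rest arrive one by one at the integer moments $\ell G+\ell Y,\dots,L-1$.
\end{itemize}
Carriers and gates have the following further demands, which depend on the code.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 & coordinate $j$ & norm & checksum\\
\midrule
lane $\ell\ge1$ & $g_j$ & $\|g\|^2$ & $g_\ell$\\
lane $0$ & $dq-dg_j$ & $d^2q^2-d\|g\|^2$ & $dq-\sum_jg_j$\\
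\bottomrule
\end{tabular}
\end{center}
The instance consists of $D^2$ blocks starting at $0,L,2L,\dots$, whose codes run cyclically through all $D$ codes. We have $\pmax=P$.

For every virtual resource, the sum of demand times length over a block equals $L$ times the capacity. For $\thr(\ell,\gamma)$, the carriers, keys and full pads contribute
\[
(N-1)(L-\ell G)+\ell Y_\gamma+\bigl(L-\ell G-\ell(Y_\gamma-NG)\bigr)=NL,
\]
and the other cases are immediate. Hence \emph{every block has total area $L$}.

\paragraph{The choice of $c$.}
The numbers $m$ and $P$ are $N^{O(1)}$ and do not depend on $q$. There are $O(1)$ virtual resources. Let $M$ be the multiplier $M_s$ of the checksum. Then $R\le q^{d+3}N^{O(1)}$ and $R/M\le qN^{O(1)}$, and a block has at most $DN^{O(1)}$ jobs. These exponents do not depend on $c$, so we can fix $c$ such that
\begin{equation}
\label{eq:q}
P\le q,\qquad 32\Lambda\le q,\qquad R\le q^{d+4},\qquad 2R/M\le q^2,\qquad n\le q^{3d+1}.
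\end{equation}
The construction takes polynomial time. After multiplying all times by $D$, all numbers are integers bounded by a polynomial in $n$. In the analysis we keep the unscaled times.

\subsection{The analysis of the reduction}

\begin{proposition}
\label{prop:yes}
For a yes-instance, there is a schedule with $F_i\le P$ for every job.
\end{proposition}

\begin{proof}
Let $f$ satisfy all edges. We execute each block within its own interval of length $L$. Lane $\ell$ executes its gates consecutively in $[0,\ell G)$, and then each carrier on arrival.

During each gate, we execute the following keys of its lane. For $u\in U$, a key $(u,f(u))$ starts together with the gate. For $v\in V$, a key $(v,f(v))$ ends together with the gate. For each edge $e=uv$, a key $(e,f(u),f(v))$ runs between these two. The three lengths sum to $G$. Every color is a perfect matching, so exactly $N$ units of each $\thr(\ell,\gamma)$ are used throughout the gate.

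The other keys of lane $\ell$ are executed one at a time from $\ell G$, and they end by $\ell G+\ell Y$. In each unit interval of $[\ell G,L)$, we execute one pad of each color $\gamma$. It is empty if a key using $\gamma$ is running, and full otherwise. Those keys have total length $\ell(Y_\gamma-NG)$, so the numbers of pads are right. Pads that do not arrive at $0$ start on arrival.

At every moment each virtual resource is exactly filled, so the requirements sum to $R$ and the schedule is feasible. Every job either starts on arrival, or arrives at $0$ and ends by $dG+dY\le P$. \qed
\end{proof}

From now on, we fix a no-instance and an arbitrary feasible schedule. A moment $t$ is \emph{regular} if the checksum and all structural resources are exactly filled. It is \emph{exact} if $R(t)=1$. By Lem.~\ref{lem:digits}, all virtual resources are exactly filled at an exact moment. Each lane then executes exactly one job that is a carrier or a gate. The codes $g^0,\dots,g^d$ of these jobs satisfy $\sum_{\ell\ge1}g^\ell=dg^0$ and $\sum_{\ell\ge1}\|g^\ell\|^2=d\|g^0\|^2$. Hence $\sum_{\ell\ge1}\|g^\ell-g^0\|^2=0$, that is, \emph{all lanes show the same code at an exact moment}.

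A \emph{window} is an interval $W=[j\Lambda L,(j+1)\Lambda L)$ with an integer $j\ge0$. Its \emph{core} is obtained by removing length $L$ from both ends, and its \emph{waste} is $\int_W(1-R(t))\,\mathrm dt$. A window is \emph{clean} if its waste is less than $q^{-4}$ and it meets at most $k_0$ gates. By Lem.~\ref{lem:digits} and~\eqref{eq:q}, we have $1-R(t)\ge q^{-2}$ at irregular moments and $1-R(t)\ge q^{-d-4}$ at inexact ones. Therefore, in a clean window,
\begin{equation}
\label{eq:clean}
\begin{gathered}
\text{the irregular moments have measure less than }1,\\
\text{and the inexact moments have measure less than }L.
\end{gathered}
\end{equation}

\begin{proposition}
\label{prop:gate}
No gate meets the core of a clean window.
\end{proposition}

\begin{proof}
Let $W$ be clean. By~\eqref{eq:clean}, there is a $\theta$ such that all moments of $(\theta+\mathbb Z)\cap W$ are regular. Call the elements of $\theta+\mathbb Z$ \emph{samples}. A job of integer length $p$ covers exactly $p$ consecutive samples.

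Suppose that a gate of lane $\ell$ meets the core. Extend its samples to a maximal sequence $I$ of consecutive samples of $W$ at which lane $\ell$ executes a gate. We have $|I|\le k_0G$ and $(k_0+1)G+2<L$. So the two samples adjacent to $I$ lie in $W$, and lane $\ell$ executes a carrier at both. Every sample of $I$ is covered by exactly one gate of lane $\ell$. Thus $|I|=kG$ for some integer $1\le k\le k_0$.

Below we consider only the keys of lane $\ell$ that cover a sample of $I$. Fix a color $\gamma$. At a sample of $I$, the gate excludes all carriers and pads of lane $\ell$, so exactly $N$ keys using $\gamma$ are running. These keys can therefore be split into $N$ \emph{chains}, each covering every sample of $I$ exactly once. At a sample adjacent to $I$, the carrier leaves room for only one key using $\gamma$. Hence at most two chains extend beyond $I$. Call them \emph{bad} and the others \emph{good}. Keys have length at least $A/2$, so a good chain has at most $6k$ keys, and a bad one has at most $6k+2\le8k$.

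The lengths in a good chain sum to $3kA$. This sum is a multiple of $A$ plus an integer combination $\sum\eta_{w,\alpha}\tau_{w,\alpha}$ with $\sum|\eta_{w,\alpha}|\le12k_0$. The combination is divisible by $A$ and smaller than $A$ in absolute value, so it is zero. By Lem.~\ref{lem:tau}, every $\eta_{w,\alpha}$ is zero. This means that the chain has as many vertex keys $(w,\alpha)$ as edge keys that give label $\alpha$ to $w$. Consequently, its keys split into \emph{triples}
\[
(u,\alpha),\quad(e,\alpha,\beta),\quad(v,\beta),\qquad\text{where $e=uv$ has color }\gamma .
\]
Each triple has length $G$, so a good chain has exactly $k$ triples.

Let $x_w$ be the number of vertex keys of vertex $w$. It does not depend on $\gamma$, because vertex keys use all colors. At most $16k$ keys lie in bad chains, and all other vertex keys are paired along the edges of the matching $\gamma$. Therefore
\[
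\sum_{u\in U}x_u\le kN+16k\le2kN
\qquad\text{and}\qquad
\sum_{uv\text{ of color }\gamma}|x_u-x_v|\le16k .
\]
By the first inequality, some $x_u$ is at most $2k$. The second, applied to both colors of the Hamiltonian cycle, then gives $x_w\le34k$ for all $w$.

Each color has at least $k(N-2)$ triples, and at most $34k$ of them lie on one edge. So at least $(N-2)/34\ge N/40$ edges of each color carry a triple. Independently for each vertex $w$, take the label of one of its $x_w$ keys chosen uniformly at random, or any label if $x_w=0$. An edge that carries a triple is satisfied with probability at least $(34k)^{-2}$. The expected fraction of satisfied original edges is thus at least $1/(40\cdot34^2k_0^2)>\sigma$, a contradiction. \qed
\end{proof}

\begin{proposition}
\label{prop:late}
At least $D$ jobs executed entirely within a clean window have flow time at least $DL/2$.
\end{proposition}

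\begin{proof}
Let $W$ be clean. Sort by start time the carriers of lane $\ell$ that meet the core. All of them lie in $W$. By Prop.~\ref{prop:gate}, any gap between consecutive ones consists of irregular moments, and so does any overlap. By~\eqref{eq:clean}, each gap or overlap is shorter than $1$. They are therefore disjoint, and their total length is less than $1$. Hence there is a progression $s_\ell+P_\ell\mathbb Z$ such that each start and each end of these carriers is at distance less than $1$ from one of its points. We call these points the \emph{ticks} of lane $\ell$.

A \emph{collision} of lanes $\ell\ne\ell'$ is a pair of ticks in $W$, one of each lane, at distance less than $3$. Consider two collisions of these lanes. Their ticks differ by $jP_\ell$ and $j'P_{\ell'}$, for integers with $|j|,|j'|\le2\Lambda D$, and
\[
6>|jP_\ell-j'P_{\ell'}|=\bigl|(j-j')P-(j\ell-j'\ell')G/D\bigr| .
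\]
Since $|j\ell-j'\ell'|G/D\le4\Lambda dG\le P/2$ and $P/2>6$, we must have $j=j'$. Then $|j|G/D<6$, and so $|j|P<6L/G\le L/2$. Thus all collisions of two given lanes lie in one interval of length $L$.

Remove these at most $d^2$ intervals from the core. There remain at most $d^2+1$ intervals, of total length at least $(5d^2-2)L\ge4(d^2+1)L$. So the core contains an interval $K$ of length $4L$ in which any two ticks are at least $3$ apart.

For consecutive ticks $t<t'$ in $K$, call $[t+1,t'-1]$ a \emph{quiet interval}. No carrier starts or ends in it, and by~\eqref{eq:clean} it contains a regular moment. So throughout a quiet interval each lane executes one carrier, and the checksum is exactly filled. Between two consecutive quiet intervals, only the lane that owns the separating tick can change its carrier. The checksum is filled before and after, so the checksum demand of that lane stays the same. It follows that each lane $\ell\ge1$ has the same checksum demand $g_\ell$ in all quiet intervals. Let $g=(g_1,\dots,g_d)$.

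Consider an exact moment of $K$ at distance at least $2P$ from both ends. Each carrier running at this moment lies between the first and the last tick of $K$, so it meets a quiet interval. All these carriers have a common code, and the carrier of lane $\ell\ge1$ shows that its $\ell$-th coordinate is $g_\ell$. The code is therefore $g$. By~\eqref{eq:clean}, such moments have measure at least $4L-4P-L\ge2L$. Hence at least $2L/P=2D$ carriers of lane $0$ with code $g$ are executed within $W$.

Take the latest block that supplies one of these carriers. It starts before $W$ ends, and it supplies at most $D$ of them. The others come from earlier blocks with code $g$, so they arrived at least $(D-1)L$ before that start. Their flow times are at least $(D-1-\Lambda)L\ge DL/2$. \qed
\end{proof}

\begin{proposition}
\label{prop:no}
For a no-instance, every schedule has $\sum_iF_i\ge q^{5d-5}$.
\end{proposition}

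\begin{proof}
Let $T=D^2L$ be the end of the last block. At least $3D^2/(8\Lambda)$ windows lie in $[0,T/2]$. There are at most $d^2D^2$ gates, and each meets at most two windows. So at most $2d^2D^2/k_0=D^2/(8\Lambda)$ windows meet more than $k_0$ gates. This leaves two cases.

If at least $D^2/(8\Lambda)$ windows are clean, then Prop.~\ref{prop:late} gives
\[
\sum_iF_i\ge\frac{D^2}{8\Lambda}\cdot D\cdot\frac{DL}2=\frac{D^5P}{16\Lambda}\ge q^{5d-5}.
\]

Otherwise, at least $D^2/(8\Lambda)$ windows in $[0,T/2]$ have waste at least $q^{-4}$. Their total waste is at least $\omega=D^2q^{-4}/(8\Lambda)$, and $\omega\ge2L$ by~\eqref{eq:q} and $d\ge6$. Let $t\in[T/2,T]$. The jobs that have arrived by $t$ have area at least $t-L$, while the area processed by $t$ is at most $t-\omega$. No job has area above $P$, so at least $\omega/(2P)$ jobs have arrived and are not complete at $t$. Integrating over $t$ gives
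\[
\sum_iF_i\ge\frac T2\cdot\frac\omega{2P}=\frac{D^5q^{-4}}{32\Lambda}\ge q^{5d-5},
\]
as claimed. \qed
\end{proof}

By Prop.~\ref{prop:no} and~\eqref{eq:q}, the average flow time for a no-instance is at least $q^{2d-7}P\ge n^{(2d-7)/(3d+1)}\pmax$. The exponent tends to $\frac23$ as $d$ grows. Together with Prop.~\ref{prop:yes} and Thm.~\ref{thm:lc}, this proves our main result.

\begin{theorem}
\label{thm:hard}
Let $m$ and $R$ be part of the input. For every fixed $\varepsilon\in(0,\frac23)$, it is NP-hard to distinguish between the following two cases:
\begin{enumerate}[label=(\alph*)]
\item some schedule has $\max_iF_i\le\pmax$;
\item every schedule has $\frac1n\sum_iF_i>n^{2/3-\varepsilon}\pmax$.
\end{enumerate}
Hence, unless $\mathrm P=\mathrm{NP}$, neither the total nor the maximum flow time has a polynomial-time $n^{2/3-\varepsilon}$-approximation algorithm. This holds even if all numbers are integers bounded by a polynomial in $n$ and the machine constraint is redundant, that is, for rigid parallel jobs.
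\end{theorem}

\section{Conclusions}
\label{sec:co}

Assuming $\mathrm P\ne\mathrm{NP}$, we determined the approximation exponent of the total and the maximum flow time of non-preemptable jobs with one orthogonal resource, when the number of machines is part of the input. The resource raises the exponent from $\frac12$ to $\frac23$ for the first objective, and from $0$ to $\frac23$ for the second. The lower bound extends to every $\ell_p$ norm of the flow times, $p\ge1$, since such a norm, suitably normalized, lies between the average and the maximum.

For the maximum flow time, knowing future arrivals does not improve the exponent achievable in polynomial time. More computation does. If every batch in Thm.~\ref{thm:max} is scheduled optimally, then $x_s\le x_{s-1}+1$, and the same online rule is $O(\sqrt n)$-competitive.

These are worst-case results, and the hard instances keep the resource fully loaded. They also use a number of machines that grows with $n$, so they do not determine the exponent for a fixed $m$. Finally, our algorithms rely on an approximation scheme. We do not know whether the exponent $\frac23$ can be reached by an algorithm as simple and fast as that of~\cite{NPR}.

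\end{document}
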